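\documentclass[10pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem*{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}
\title{Tight Throughput Guarantees for Polynomial-Time DAG Scheduling in Dispersed Computing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much of the capacity of a dispersed computing network can be reached efficiently when jobs are arbitrary directed acyclic graphs (DAGs). The network is that of Yang, Pedarsani and Avestimehr: $J$ servers, each with task-dependent processing rates and its own transmit bandwidth. For fixed $J$, a policy is efficient if its running time and mean backlog are polynomially bounded. Suppose first that each task is run once and outputs are not relayed. We give an efficient policy that supports the fraction $2^{2-J}$ of the capacity region, for all DAGs and all rates, whether transmissions are unicast or broadcast. For unicast and $J\ge22$ it supports $2^{3-J}$. We then show that $2^{2-J}$ cannot be exceeded for broadcast, nor $2^{3-J}$ for unicast. This converse assumes $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and the Unique Games Conjecture, of which a proof was recently announced. Finally, we allow recomputation and relaying. The best fraction of the enlarged capacity region is $\Omega(2^{-J})$ for broadcast and $\Omega(2^{-J}/J)$ for unicast, and it is $O(2^{-J})$ for both assuming only $\mathrm{NP}\not\subseteq\mathrm{BPP}$.
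\end{abstract}

\section{Introduction}
A dispersed computing network pools devices, access points and servers that differ both in what they compute well and in how fast they can send data. A scheduler would like to run each task where it is fast, but separating a task from its children uses bandwidth. For jobs that are chains of tasks, Yang, Pedarsani and Avestimehr \cite{YPA} resolved this tradeoff: a small linear program (LP) gives the capacity region, and a Max-Weight policy of low complexity attains it.

Many computations are DAGs, where all inputs of a task must meet at one server. The treatment of DAGs in \cite{YPA} requires every intermediate output to be broadcast, even one that is only used locally. This removes the benefit of placing tasks together, and when bandwidth is scarce it can lose an arbitrarily large factor in throughput. That paper expects the unrestricted problem to be intractable, and lists low-complexity throughput-optimal DAG scheduling as an open direction. Two questions remain.
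\begin{itemize}
\item Can an efficient policy guarantee a fraction of the capacity that is independent of the DAGs and of the rates?
\item If so, what is the largest such fraction?
\end{itemize}

We show that such a fraction exists and that, under complexity assumptions, its optimal value halves with each additional server. The policy puts prices on processors and transmitters, solves an LP for a fractional placement of the tasks, and rounds it. The difficulty is that separating a task from a child is paid for by the sender alone, and the prices of two senders may have any ratio. We introduce a \emph{folding rule} that never charges an expensive sender for a transmission that the LP gave to a cheaper one.

The converse shows that the exponential loss of this rule cannot be avoided. In the instance behind it, tasks are laid out along a line. A cheaper sender must take over a strip around each boundary between the more expensive ones. A strip has two sides, so every server doubles the number of boundaries.

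Our contributions, all for a fixed number $J$ of servers, are as follows.
\begin{itemize}
\item When each task is run once and outputs are not relayed, an efficient policy supports the fraction $2^{2-J}$ of the capacity region in unicast and broadcast networks, and $2^{3-J}$ in unicast networks with $J\ge22$ (Theorem~\ref{th:ach}). It does not need the arrival rates. Here $J$ may also count classes of identical servers (Corollary~\ref{cor}).
\item In the same setting, if Unique Games is NP-hard and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the optimal fraction is exactly $2^{2-J}$ for broadcast and every $J\ge2$. It is exactly $2^{3-J}$ for unicast and $J\ge22$. For unicast and smaller $J$ it lies between these two values (Theorem~\ref{th:conv}).
\item With recomputation and relaying, the optimal fraction is $\Theta(2^{-J})$ for broadcast, and between $\Omega(2^{-J}/J)$ and $O(2^{-J})$ for unicast. The only assumption is $\mathrm{NP}\not\subseteq\mathrm{BPP}$ (Theorem~\ref{th:rec}).
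\end{itemize}

\textbf{Related Work:} DAG jobs without communication costs were studied in \cite{PWZ}. With communication costs, Beaumont et al.\ \cite{BLMR} proved that optimizing steady-state throughput is NP-complete. For undirected networks with instantaneous computation, Shah et al.\ \cite{SDM} solved the case of trees. In that setting, Vyavahare et al.\ \cite{VLDM} related the maximum rate to a minimum-cost embedding problem. They proved MAX SNP-hardness for three nodes, gave an exact algorithm for two, and gave an $O(D\log J)$-approximation for DAGs of out-degree $D$. Link prices are symmetric there, so this bound does not apply to senders with individual bandwidths. Most recently, Li et al.\ \cite{Li} gave a throughput-optimal policy for DAGs in general networks. It calls an exact placement algorithm that is exponential in the treewidth of the DAG, and they use a heuristic for larger DAGs. We know of no earlier guarantee for arbitrary DAGs in the model of \cite{YPA} that depends on $J$ alone.

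Our pricing problem is a labeling problem. Its ancestors are Stone's minimum-cut method for two processors \cite{Stone} and metric labeling \cite{KT}. Its broadcast version is a case of minimum submodular cost allocation \cite{CE}, which in general has no finite approximation ratio \cite{EV}. The closest tight result is the ratio $J-1$ for hypergraph labeling with $J$ labels \cite{EV,MV}, where the cost of a cut does not depend on the labels. Turning an LP gap into Unique Games hardness is a method of \cite{MNRS,EVW}, and our version uses an influence test in the manner of \cite{CKKRS}. Our passage from prices to a policy combines multiplicative weights \cite{AHK} with random delays \cite{LMR}. The new ingredients are the rounding rules and the instances that match them.

\textbf{Notation.} We write $[n]=\{1,\dots,n\}$ and $\|X\|_2=(\E X^2)^{1/2}$. For a probability vector $x$ on $[J]$, we put $x(A)=\sum_{j\in A}x_j$ and $s_t(x)=\sum_{j>t}x_j$.

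\section{System Model}
\subsection{Computation Model}
There are $M$ job types. Type $m$ is a DAG on a set $\mathcal V_m$ of tasks, and there are $K$ tasks in all. Task $k$ has children $\ch(k)$ and an output of size $c_k>0$. A server can process a task once it holds the outputs of all parents of that task in the same job. A job departs when all its tasks have been completed. Until Section~\ref{sec:rec}, each task is completed once, and only the server that completed it may transmit its output.

\subsection{Network Model}
Time is slotted. In each slot a job of type $m$ arrives with probability $\lambda_m<1$. Each of the $J\ge2$ servers has a processor and a transmitter. We call these the \emph{resources}, and those of server $j$ are numbered $j$ and $J+j$. A resource works on at most one operation per slot. Processing task $k$ at server $j$ finishes in a slot with probability $\mu_{(k,j)}\in(0,1]$. Transmitting its output from $j$ finishes with probability $b_j/c_k\in(0,1]$. All these trials are independent.

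In a \emph{unicast network} a transmission reaches one chosen server, as for chains in \cite{YPA}. In a \emph{broadcast network} it reaches all servers. No output has to be transmitted unless it is needed. Reaching a set $B$ of other servers takes $g(B)$ transmissions, where
\[
g(B)=|B|\quad\text{(unicast)},\qquad g(B)=\min\{|B|,1\}\quad\text{(broadcast)}.
\]

\subsection{Problem Formulation}
The network starts empty, and $Q^n$ is the number of jobs present after slot $n$.

\begin{definition}
The network is \emph{rate stable} if $Q^n/n\to0$ almost surely. The \emph{capacity region} consists of the vectors $\lambda$ for which some policy is rate stable.
\end{definition}

All data are rational. Let $\tau$ be the largest mean duration of an operation. The \emph{size} of an instance is its encoding length plus $\tau$. The number $J$ is fixed, and polynomials may depend on it.

\begin{definition}\label{def:ach}
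A fraction $\phi\in(0,1]$ is \emph{achievable} if one randomized policy, given any instance, has the following properties.
\begin{enumerate}
\item Its running time per slot is polynomial in the size and in the largest backlog seen so far.
\item If $\lambda\in(1-\epsilon)\phi\Lambda$, it is rate stable and $\frac1n\sum_{i\le n}\E Q^i\le\poly(\text{size},1/\epsilon)$ for all $n$.
\end{enumerate}
Here $\Lambda$ is the polytope that describes the capacity region in Section~\ref{sec:cap}.
\end{definition}

Some bound on backlog is needed, because a policy could otherwise spread an exhaustive search over exponentially many slots; compare \cite{Tas,STT}.

\begin{problem}
For each $J$ and each kind of network, find the largest achievable fraction.
\end{problem}

\section{Capacity Region Characterization}\label{sec:cap}
A \emph{placement} of type $m$ is a map $\sigma:\mathcal V_m\to[J]$. The output of $k$ must reach $B_k(\sigma)=\sigma(\ch(k))\setminus\{\sigma(k)\}$. The loads of $\sigma$ are
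\[
\ell_j(\sigma)=\sum_{k:\sigma(k)=j}\frac1{\mu_{(k,j)}},\qquad
\ell_{J+j}(\sigma)=\sum_{k:\sigma(k)=j}\frac{c_k}{b_j}\,g(B_k(\sigma)).
\]
A placement can be carried out as a sequence of at most $H=KJ$ operations, so each load is at most $H\tau$.

\textbf{Static Planning Problem (SPP):} Over distributions $\pi_m$ on placements of type $m$, compute
\[
\eta(\lambda)=\min_{\pi_1,\dots,\pi_M}\ \max_{r\in[2J]}\ \sum_m\lambda_m\,\E_{\sigma\sim\pi_m}\ell_r(\sigma).
\]
Put $\Lambda=\{\lambda\ge0:\eta(\lambda)\le1\}$. Descriptions of this kind appear in \cite{BLMR,VLDM,Li}. We need a finite-time form.

\begin{proposition}\label{pr:cap}
Let $D^n$ be the vector of numbers of departures in the first $n$ slots. Every policy satisfies $\eta(\E D^n)\le n$. The capacity region is contained in $\Lambda$, and it contains every $\lambda\in[0,1)^M$ with $\eta(\lambda)<1$.
\end{proposition}
\begin{proof}
When a resource finishes an operation, credit it with the mean duration of that operation. Its expected credit per slot is at most $1$. A job that departs with its tasks completed at the servers given by $\sigma$ has earned resource $r$ at least $\ell_r(\sigma)$. Summing over departed jobs and taking expectations gives $\eta(\E D^n)\le n$.

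Under rate stability, $\E D^n/n\to\lambda$ by bounded convergence, so $\lambda\in\Lambda$. For the last claim, use the policy of Lemma~\ref{le:policy} below with exhaustive search, so that $\rho=1$.
\end{proof}

\section{Placement Planning Problem}\label{sec:fold}
Given prices $p\in\mathbb R_+^{2J}$, put $a_{k,j}=p_j/\mu_{(k,j)}$ and $\beta_j=p_{J+j}/b_j$. The \emph{cost} of a placement is
\begin{equation}\label{eq:cost}
p\cdot\ell(\sigma)=\sum_k\Big(a_{k,\sigma(k)}+c_k\,\beta_{\sigma(k)}\,g(B_k(\sigma))\Big).
\end{equation}
We call a DAG with nonnegative data $(a,c,\beta)$ a \emph{priced DAG}. In this section the servers are numbered so that $\beta_1\ge\dots\ge\beta_J$, and $\beta_{J+1}=0$.

\subsection{A Linear Relaxation}
Each task $k$ gets a distribution $z_k$ on pairs $(i,B)$ with $i\in[J]$ and $B\subseteq[J]\setminus\{i\}$. These stand for its server and its receivers. Let $x^k$ be the law of $i$ under $z_k$.

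\textbf{Placement Planning Problem (PPP):}
\begin{align*}
\text{Minimize}\quad&\sum_k\E_{z_k}\big[a_{k,i}+c_k\beta_i\,g(B)\big]\\
\text{subject to}\quad&x^v(A)\le z_k\{(\{i\}\cup B)\cap A\ne\emptyset\},\qquad\forall k,\ \forall v\in\ch(k),\ \forall A\subseteq[J].
\end{align*}
Every placement gives a feasible point with the same cost. For $v\in\ch(k)$ and $A\subseteq[T]$, the constraints for $[J]\setminus A$ and for $A$ imply, respectively,
\begin{align}
x^k(A)-x^v(A)&\le z_k\{i\in A,\ B\not\subseteq A\},\label{eq:out}\\
x^v(A)-x^k(A)-s_T(x^k)&\le z_k\{i\in[T]\setminus A,\ B\cap A\neq\emptyset\}.\label{eq:in}
\end{align}

\subsection{The Folding Rule}
Draw one $\theta$ uniformly from $(0,1)$ for the whole DAG. Define
\begin{equation}\label{eq:fold}
d_1(x)=\theta-x_1,\qquad d_t(x)=s_t(x)-\min_{j<t}d_j(x)\quad(2\le t\le J).
\end{equation}
Place task $k$ on the server $t$ with $d_t(x^k)<0$.

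\begin{example}
Mark the point $\theta$ in a unit interval. Server $1$ removes length $x_1$ from the left end, and server $2$ removes length $x_2$ from the right end. Each later server $t$ removes length $x_t$ from the end of the remainder that is farther from the mark. The task goes to the server that removes the mark. Until then, $d_t$ is the distance from the mark to the cut made by server $t$.
\end{example}

Let $\cA_t$ be the family of subsets of $[t]$ that contain $t$ and exactly one of $1,2$, and let $\cA_{\le T}=\bigcup_{t\le T}\cA_t$. For $T\ge2$, the family $\cA_{\le T}$ has $2^{T-1}$ members and is closed under complementation in $[T]$. Put $\theta_A=\theta$ if $1\in A$, and $\theta_A=1-\theta$ otherwise.

\begin{lemma}\label{le:fold}
Let $x,y$ be probability vectors and let $h$ be real.
\begin{enumerate}
\item If $d_t(y)<0$ and $d_t(x)>h$, then $x(A)+h<\theta_A<y(A)$ for some $A\in\cA_t$.
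\item We have $d_j(x)+d_t(x)\ge s_t(x)$ for $j<t$. Almost surely, one $d_t(x)$ is negative and all others are positive.
\item $\Pr[d_t(x)<0]\le\max\{1,2^{t-3}\}\,x_t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $e_A(x)=\theta_A-x(A)$. If $j<t$ and $A\in\cA_j$, then $[t]\setminus A\in\cA_t$ and $s_t-e_A=e_{[t]\setminus A}$. By induction, $d_t$ is a fixed expression formed by maxima and minima from the terms $e_A$ with $A\in\cA_t$. Comparing such an expression with a threshold is a monotone Boolean function of the comparisons of its terms. So if every $A$ with $e_A(y)<0$ had $e_A(x)\le h$, then $d_t(y)<0$ would force $d_t(x)\le h$. This proves 1).

The inequality in 2) is immediate from \eqref{eq:fold}, and it allows at most one negative value. Almost surely no term vanishes. Since $d_J=-\min_{j<J}d_j$, some value is negative.

For $t\le2$, claim 3) follows from $d_1=\theta-x_1$ and $d_2=1-\theta-x_2$. Let $t\ge3$. As $d_{t-1}+\min_{j<t-1}d_j=s_{t-1}\ge0$, we have $\min_{j<t}d_j\le s_{t-1}$, and so
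\begin{equation}\label{eq:cons}
d_t(x)\ge-x_t .
\end{equation}
Obtain $x'$ from $x$ by moving the mass $x_t$ to coordinate $1$. By \eqref{eq:cons}, $d_t(x')>0$ almost surely. If $d_t(x)<0$, part 1) gives $A\in\cA_t$ with $x'(A)<\theta_A<x(A)$. This requires $1\notin A$. There are $2^{t-3}$ such sets, and each gives an interval of length $x_t$.
\end{proof}

\begin{proposition}\label{pr:round}
A deterministic polynomial-time algorithm finds a placement whose cost is at most $2^{J-2}$ times the minimum, in both kinds of network. For unicast and $J\ge22$, the factor can be lowered to $2^{J-3}$.
\end{proposition}
\begin{proof}
Solve PPP and apply the folding rule to get $\sigma$. By Lemma~\ref{le:fold}, the expected processing cost is at most $\max\{1,2^{J-3}\}$ times that of the LP.

For the transmission cost of a task $k$, write
\begin{equation}\label{eq:layer}
\E\big[\beta_{\sigma(k)}g(B_k(\sigma))\big]=\sum_{T=1}^J(\beta_T-\beta_{T+1})\,C_T,\qquad
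C_T=\E\big[\one\{\sigma(k)\le T\}\,g(B_k(\sigma))\big].
\end{equation}
It suffices to show that $C_T\le2^{J-2}\,\E_{z_k}[\one\{i\le T\}g(B)]$.

Suppose that $\sigma(k)=t\le T$ and that a child $v$ is placed elsewhere. By part 1) of the lemma, $x^v(A)<\theta_A<x^k(A)$ for some $A\in\cA_t$. For fixed $A$, the intervals of different children are nested. Hence \eqref{eq:out} gives
\begin{equation}\label{eq:cut}
\Pr[\sigma(k)\le T,\ B_k(\sigma)\ne\emptyset]\le\sum_{A\in\cA_{\le T}}z_k\{i\in A,\ B\not\subseteq A\}.
\end{equation}
Each $i\le T$ lies in at most $2^{J-2}$ of these sets. This settles the broadcast case.

For unicast, let $n_T(i,b)$ be the number of $A\in\cA_{\le T}$ with $i\in A$ and $b\notin A$. By \eqref{eq:cut}, the receivers above $T$ contribute at most $(J-T)\,\E_{z_k}\sum_{b\in B}n_T(i,b)$ to $C_T$.

Now let $j\le T$ be a receiver, so that $\sigma(v)=j$ for a child $v$ and $\sigma(k)\in[T]\setminus\{j\}$. Part 2) of the lemma gives $d_j(x^k)>s_T(x^k)$. Part 1) then gives $A\in\cA_j$ with
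\[
x^k(A)+s_T(x^k)<\theta_A<x^v(A).
\]
These intervals are again nested as $v$ varies. By \eqref{eq:in} and complementation in $[T]$, such receivers contribute at most $\E_{z_k}\sum_{b\in B\cap[T]}n_T(i,b)$. Therefore
\begin{equation}\label{eq:uni}
C_T\le\E_{z_k}\sum_{b\in B}u_T(i,b),\qquad u_T(i,b)=\big(J-T+\one\{b\le T\}\big)\,n_T(i,b).
\end{equation}
Here $u_T(i,b)=0$ for $i>T$. Also $u_1\le J-1$, and $u_T\le(J-T+1)2^{T-2}$ for $T\ge2$. Both bounds are at most $2^{J-2}$, as required.

The placement changes at no more than $K2^J$ values of $\theta$. Trying one $\theta$ in each resulting interval makes the algorithm deterministic. The sharper unicast factor is proved in Appendix~\ref{ap:sharp}.
\end{proof}

\section{Scheduling Policy}
Suppose that we have a deterministic polynomial-time algorithm that minimizes \eqref{eq:cost} within a factor $\rho=\rho(J)$. The policy works in frames, and each frame serves the jobs that arrived during the previous one. If there are none, the frame lasts one slot. Otherwise, let there be $N_m$ jobs of type $m$ and $q$ jobs in all.
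\begin{enumerate}
\item \textbf{Planning.} Start with all prices $p^1_r=1$. In round $s=1,\dots,4q^2$, compute a placement $\sigma_m^s$ of each type for the prices $p^s$, and set
\[
\gamma^s_r=\frac{\sum_mN_m\ell_r(\sigma^s_m)}{qH\tau}\in[0,1],\qquad
p^{s+1}_r=p^s_r\Big(1+\frac{\gamma^s_r}{2q}\Big).
\]
\item \textbf{Execution.} Let $G=\lceil\sqrt q\,\rceil$. Each job independently draws a uniform round $s$ and a uniform delay $d\in[G]$. It follows the placement of its type from round $s$, and its $h$-th operation is assigned to phase $d+h-1$. In a phase, each resource performs its assigned operations one after another. The next phase starts when all have finished.
\end{enumerate}

\begin{theorem}\label{th:ach}
Let each task be run once, without relaying. For every $J\ge2$, the fraction $2^{2-J}$ is achievable in unicast and in broadcast networks. For $J\ge22$, the fraction $2^{3-J}$ is achievable in unicast networks.
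\end{theorem}

The theorem follows from Proposition~\ref{pr:round} and the next lemma.

\begin{lemma}\label{le:policy}
The policy above achieves the fraction $1/\rho$.
\end{lemma}
\begin{proof}
The running time is polynomial in the size and $q$. For any prices,
\[
\sum_mN_m\min_\sigma p\cdot\ell(\sigma)\le\eta(N)\sum_rp_r .
\]
So each round multiplies $\sum_rp_r$ by at most $\exp(\rho\eta(N)/(2q^2H\tau))$. On the other hand, $\ln(1+u)\ge u-u^2$ for $u\ge0$, so the final price of $r$ is at least $\exp(\sum_s\gamma_r^s/(2q)-1)$. Comparing the two bounds, the largest expected load of the frame satisfies
\[
\bar\ell:=\max_r\frac1{4q^2}\sum_{s,m}N_m\ell_r(\sigma^s_m)\le\rho\eta(N)+\frac{1+\ln 2J}{2}H\tau .
\]

Fix a phase. The working time of a resource is a sum of independent contributions, one from each job. Its mean is at most $\bar\ell/G$. A job has at most one operation in the phase, and has one with probability at most $H/G$. The variance is therefore at most $2\tau^2Hq/G$. The length of the phase is the maximum of $2J$ such sums, so its $2$-norm is at most $\bar\ell/G+2\tau\sqrt{JH}\,q^{1/4}$. There are fewer than $G+H$ phases, and $\bar\ell\le qH\tau$. Given $N\ne0$, the length of the frame thus has $2$-norm at most
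\[
\rho\eta(N)+\poly(\text{size})\,q^{3/4}.
\]

Let $\rho\eta(\lambda)\le1-\epsilon$, and let $F_i$ be the length of frame $i$. Given $F_i=t$, the next batch has $N_m\sim\mathrm{Bin}(t,\lambda_m)$ and $q\le Mt$. Moreover,
\[
\eta(N)\le t\eta(\lambda)+H\tau\sum_m|N_m-t\lambda_m| .
\]
Hence, for some $P=\poly(\text{size})\ge1$,
\[
\E[F_{i+1}^2\mid F_i=t]^{1/2}\le(1-\epsilon)t+Pt^{3/4}\le(1-\epsilon/2)t+8P^4/\epsilon^3 .
\]
Since $F_1=1$, Minkowski's inequality gives $\|F_i\|_2\le16P^4/\epsilon^4$ for all $i$.

The backlog during frame $i$ is at most $M(F_{i-1}+F_i)$, with $F_0=0$, and the first $n$ slots lie in the first $n$ frames. The average expected backlog is therefore at most $2M(16P^4/\epsilon^4)^2$. Finally, $F_i/i\to0$ almost surely by the Borel--Cantelli lemma, which gives rate stability.
\end{proof}

\begin{corollary}\label{cor}
Theorem~\ref{th:ach} holds for any number of servers if they form $J$ classes of identical servers. In particular, the fraction $1$ is achievable with two classes, and $1/2$ with three.
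\end{corollary}
\begin{proof}
Merge each class into one server whose loads are divided by the number of its members. Replacing each server by its class turns any placement into one whose merged loads are at most the class averages of the original loads. So merging does not increase $\eta$. Plan for the merged network, and let each job draw one uniform member of each class. The expected load of each real resource equals its merged load. The analysis of the phases is unchanged, except that the maximum runs over all real resources.
\end{proof}

\section{Complexity of Achieving a Larger Fraction}
A Unique Games instance is a graph, possibly with parallel edges, with a permutation $\psi$ of $[R]$ on each edge $(w,w')$. A labeling $\mathcal L$ of the vertices satisfies the edge if $\mathcal L(w')=\psi(\mathcal L(w))$. We use the following statement, conjectured by Khot \cite{Khot}. A proof is given in the recent preprint \cite{UG}.

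\smallskip
\noindent\textbf{(UG)} For every $\gamma>0$ there is $R$ such that it is NP-hard to distinguish instances where some labeling satisfies a $1-\gamma$ fraction of the edges from those where none satisfies more than a $\gamma$ fraction.

\begin{theorem}\label{th:conv}
Assume (UG) and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Let $J\ge3$, and let each task be run once, without relaying. No fraction above $2^{2-J}$ is achievable in broadcast networks, and none above $2^{3-J}$ in unicast networks. This holds even for one job type with a known arrival rate.
\end{theorem}

We first reduce the theorem to a statement about priced DAGs. Each term of \eqref{eq:cost} belongs to the processor or the transmitter of $\sigma(k)$, so the cost splits among the $2J$ resources. We call data \emph{moderate} if every nonzero number and its reciprocal are polynomially bounded in the encoding length.

\begin{lemma}\label{le:transfer}
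Consider priced DAGs with budgets $L_1,\dots,L_{2J}$, where all data are moderate and $c,\beta,L$ are positive. Suppose that, for a constant $\rho$, it is NP-hard to distinguish the following cases.
\begin{itemize}
\item Yes: some placement costs at most $L_r$ on each resource $r$.
\item No: every placement has total cost at least $\rho\sum_rL_r$.
\end{itemize}
Then no fraction $\phi>1/\rho$ is achievable unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{lemma}
\begin{proof}
Add $\delta L_j/K$ to each $a_{k,j}$ and multiply the budgets by $1+\delta$. This loses only a factor $1+\delta$ in $\rho$, so we may assume $a>0$. Define a network by
\[
1/\mu_{(k,j)}=Za_{k,j}/L_j,\qquad 1/b_j=Z\beta_j/L_{J+j},
\]
where $Z\ge1$ is polynomially bounded and makes all mean durations at least $1$. The network has polynomial size, and $\ell_r(\sigma)$ is $Z/L_r$ times the cost of $\sigma$ on $r$. In the Yes case $\eta(1)\le Z$. In the No case, averaging the loads with weights $L_r$ gives $\eta(1)\ge\rho Z$.

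Fix a rational $\phi'\in(1/\rho,\phi)$ and run the policy with $\lambda=\phi'/Z$. In the Yes case, the average expected backlog is bounded by a fixed polynomial at all times. In the No case, Proposition~\ref{pr:cap} gives $\E Q^n\ge(\phi'-1/\rho)n/Z$. For a suitable polynomial $n$, the bounds on the average over $n$ slots in the two cases differ by at least $1$. That average always lies in $[0,n]$, so polynomially many simulations distinguish the cases.
\end{proof}

A \emph{local solution} of a priced DAG consists of a set $\Omega=\{0,1\}^h$, a map $\varphi_k:\Omega\to[J]$ for each task, and a permutation $\pi_{kv}$ of $\Omega$ for each arc. Its \emph{value} is computed from \eqref{eq:cost} one task at a time. For task $k$, draw $\omega\in\Omega$ uniformly, put $k$ on $\varphi_k(\omega)$ and each child $v$ on $\varphi_v(\pi_{kv}\omega)$, and take the expected cost of $k$. The value also splits among the resources.

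\begin{lemma}\label{le:gap}
Let $J\ge3$ and $\delta>0$. There is a priced DAG with $c,\beta>0$ in which every placement costs at least $2^{J-2}$, while some local solution has value at most $g(\{1,2\})+2J\delta$.
\end{lemma}
\begin{proof}
Put $\rho=2^{J-2}$. We may assume $\delta=\rho/C$ for an integer $C$. For $2\le t\le J+1$, let $e_t=(C+2)^{J+1-t}$ and $w_t=e_3+\dots+e_t$, with $w_2=0$. Let $n\ge2Ce_2^2$ be a power of two.

\emph{The DAG.} Level $t$ consists of the tasks $(t,u)$ with positions $0\le u\le n-w_t$. For $t\ge3$, the children of $(t,u)$ are the tasks $(t-1,u')$ with $u\le u'\le u+e_t$. Processing costs are zero with the following exceptions.
\begin{itemize}
\item A task of level $t$ costs $\rho$ on every server above $t$.
\item The first $e_2$ tasks of level $2$ cost $\rho$ on server $2$. The last $e_2$ cost $\rho$ on server $1$.
\item For $3\le t\le J$, a task of level $t$ costs $\delta/e_t$ on server $t$.
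\end{itemize}
Set $\beta_1=\beta_2=1$ and $\beta_t=\beta_{t-1}/(Ce_t)$ for $3\le t\le J$. Outputs of level $t\le J$ have size $\rho/\beta_{t-1}$, and those of level $J+1$ have size $1/\beta_J$.

\emph{The local solution.} Let $|\Omega|=n$. The map $\varphi_{(t,u)}$ takes the value $2$ on $u$ points. For each $3\le s\le t$, it takes the value $\min\{s,J\}$ on a group of $e_s$ further points. It takes the value $1$ on the remaining $n-u-w_t$ points.

A child has the same groups except the last one, and it has at least as many points of value $1$ and of value $2$. So there is a permutation that preserves values outside the last group and sends that group to points of value $1$ or $2$. Thus $(t,u)$ transmits with probability at most $e_t/n$, only from server $\min\{t,J\}$, and only to servers $1$ and $2$.

Level $2$ contributes at most $2\rho e_2^2/n\le\delta$ to the value. Every other level has at most $n$ tasks. Each level $3\le t\le J$ therefore contributes at most $\delta$ for processing and $\delta$ for transmission. Level $J+1$ contributes at most $g(\{1,2\})$.

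\emph{Placements.} Suppose that $\sigma$ costs less than $\rho$, and write $W_t(u)=\sigma(t,u)$. Then $W_t\le t$, and $W_2$ is $1$ on the first $e_2$ positions and $2$ on the last $e_2$. For $3\le t\le J$, fewer than $Ce_t$ positions have $W_t=t$. A server below $t$ pays at least $\rho$ to transmit an output of level $t$, so
\begin{equation}\label{eq:window}
W_t(u)<t\ \Longrightarrow\ W_{t-1}\equiv W_t(u)\text{ on }[u,u+e_t].
\end{equation}

We claim that each level $2\le t\le J$ has $2^{t-2}+1$ sets of positions, each lying entirely to the left of the next, with these properties: every set has at least $e_t$ elements, $W_t$ is constant on each set, and consecutive sets have different values. This holds for $t=2$.

Take the sets of level $t-1$. Delete the positions above $n-w_t$ and those with $W_t=t$. Each set keeps at least $e_{t-1}-(C+1)e_t=e_t$ positions, and on these $W_t=W_{t-1}<t$. Let $u$ be the last position of one set and $u'$ the first of the next. By \eqref{eq:window}, there is $y$ with $u+e_t\le y<u'$ and $W_{t-1}(y)\ne W_{t-1}(y+1)$. Again by \eqref{eq:window}, $W_t=t$ at the $e_t$ positions $y-e_t+1,\dots,y$, which lie strictly between $u$ and $u'$. Inserting these positions as a new set in every gap proves the claim.

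Hence $W_J(u)\ne W_J(u+1)$ for at least $2^{J-2}$ positions $u$. Each corresponding task $(J+1,u)$ has its two children on different servers, so it pays at least $1$ for transmission. The cost is at least $\rho$, a contradiction.
\end{proof}

The last ingredient is proved in Appendix~\ref{ap:ug}.

\begin{lemma}\label{le:ug}
Assume (UG). Fix a priced DAG with $c,\beta>0$ in which every placement costs at least $\rho>0$, and a local solution with value $L_r$ on resource $r$. For every $\delta\in(0,1)$, it is NP-hard to distinguish the following cases for priced DAGs with moderate data and $c,\beta>0$: some placement costs at most $L_r+\delta$ on each resource $r$, or every placement costs at least $(1-\delta)^2\rho$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:conv}]
Lemmas~\ref{le:gap} and~\ref{le:ug} give the hypothesis of Lemma~\ref{le:transfer} with the ratio
\[
\frac{(1-\delta)^2\,2^{J-2}}{g(\{1,2\})+4J\delta}.
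\]
As $\delta\to0$, this tends to $2^{J-2}$ for broadcast and to $2^{J-3}$ for unicast.
\end{proof}

\begin{remark}
The converse is a worst-case statement, and its instances have widely different rates and bandwidths. It does not conflict with the throughput-optimal DAG policy of \cite{YPA}, which is measured against the smaller capacity region where all intermediate outputs are broadcast.
\end{remark}

\section{Towards a More General Computing Model}\label{sec:rec}
We now let a task be processed at several servers, and let any server that holds an output transmit it. A \emph{plan} is a valid sequence of operations that completes a job. We may assume that each operation gives some server an output it did not have, so a plan has at most $H=KJ$ operations. Define loads, costs, $\eta$ and $\Lambda$ with plans in place of placements. The proofs of Proposition~\ref{pr:cap} and of Lemmas~\ref{le:policy} and~\ref{le:transfer} apply without change.

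\begin{theorem}\label{th:rec}
With recomputation and relaying, the fraction $2^{-J}/12$ is achievable in broadcast networks, and $2^{-J}/(12(J-1))$ in unicast networks. For $J\ge4$, no fraction above $1/(2^{J-2}-1)$ is achievable in either kind of network unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{theorem}

\begin{proof}[Proof of achievability]
Sort the servers so that $\beta_1\ge\dots\ge\beta_J$. In a plan, let $S_k$ be the set of servers that process $k$, and let $B_k=\big(\bigcup_{v\in\ch(k)}S_v\big)\setminus S_k$. If $B_k\ne\emptyset$, some server in $S_k$ must transmit the output of $k$. So the plan costs at least
\begin{equation}\label{eq:sets}
\sum_k\Big(\sum_{j\in S_k}a_{k,j}+c_k\,\beta_{\max S_k}\one\{B_k\ne\emptyset\}\Big).
\end{equation}
Conversely, any nonempty sets $S_k$ give a plan whose cost is \eqref{eq:sets} for broadcast, and at most $J-1$ times \eqref{eq:sets} for unicast. By Lemma~\ref{le:policy}, it suffices to minimize \eqref{eq:sets} within a factor $12\cdot2^J$.

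Give each task a distribution $z_k$ on pairs $(S,B)$ of disjoint sets of servers with $S\ne\emptyset$. Put $y_k(A)=z_k\{S\cap A\ne\emptyset\}$, which is monotone and subadditive in $A$. Solve the LP that minimizes the expectation of \eqref{eq:sets} subject to
\[
y_v(A)\le z_k\{(S\cup B)\cap A\ne\emptyset\},\qquad\forall k,\ \forall v\in\ch(k),\ \forall A\subseteq[J].
\]
For $1\le j\le t\le J$, let $U_{j,t}=\{j\}\cup\{t+1,\dots,J\}$ and
\[
w_{j,t}=2^{-J}\Big((3/2)^{J-j}+2\big(2^{J-t}-(3/2)^{J-t}\big)\Big).
\]
Direct calculation gives
\begin{equation}\label{eq:w}
w_{1,1}<1,\qquad w_{j,t}=w_{j,t+1}+w_{t+1,t+1}\ \ (t<J),\qquad w_{j,t}\ge2^{-J}(3/2)^{J-j}.
\end{equation}

Draw $\theta$ uniformly from $(0,1)$. Say that $(j,t)$ is \emph{on} at $k$ if $y_k(U_{j,t})>\theta w_{j,t}$. The pair $(1,1)$ is always on. Let $T_k$ be the largest $t$ such that $(1,1),\dots,(t,t)$ are all on at $k$, and set
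\[
S_k=\{j\le T_k:(j,T_k)\text{ is on at }k\}.
\]
Then $\max S_k=T_k$.

If $j\in S_k$, then $(j,t)$ is on at $k$ for every $t\ge T_k$. Indeed, for $t>T_k$ the pair $(T_k+1,T_k+1)$ is off, so subadditivity and \eqref{eq:w} give $y_k(\{j\})>\theta w_{j,T_k+1}\ge\theta w_{j,t}$. Taking $t=J$ shows that $\Pr[j\in S_k]\le2^Jy_k(\{j\})$. This bounds the processing cost.

Suppose that $T_k=t$ and that $S_v\not\subseteq S_k$ for a child $v$. If $T_v>t$, then $(t+1,t+1)$ is on at $v$ and off at $k$. If $T_v\le t$, the same is true of $(j,t)$ for any $j\in S_v\setminus S_k$. In both cases the set $U$ of this pair contains every server above $t$. Hence
\[
\beta_t\max_{v\in\ch(k)}\big(y_v(U)-y_k(U)\big)\le\beta_t\,z_k\{\max S\le t,\ B\ne\emptyset\}\le\E_{z_k}\big[\beta_{\max S}\one\{B\ne\emptyset\}\big].
\]
A pair of weight $w$ is off at $k$ and on at some child with probability at most $\max_v(y_v(U)-y_k(U))^+/w$. The expected transmission cost therefore exceeds that of the LP by a factor of at most
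\[
\sum_{t<J}\frac1{w_{t+1,t+1}}+\sum_{j\le t\le J}\frac1{w_{j,t}}\le2^J\sum_{i\ge0}(i+2)(2/3)^i=12\cdot2^J .
\]
As before, only polynomially many values of $\theta$ need to be tried.
\end{proof}

\begin{proof}[Proof of the converse]
Let $d=2^{J-2}\ge4$. Dinur et al.\ \cite{DGKR} proved that for every $d\ge3$ and $\delta>0$, given a $d$-uniform hypergraph and an integer $q\ge1$, it is NP-hard to distinguish whether the smallest vertex cover has size at most $q$ or at least $(d-1-\delta)q$.

For each hyperedge, create a complete binary tree of tasks with levels $2,\dots,J$. Each tree task carries a pair of servers. The root has level $2$ and pair $\{1,2\}$. A task of level $t<J$ with pair $\{s,t\}$ has two parents, of level $t+1$, with pairs $\{s,t+1\}$ and $\{t,t+1\}$. Match the $d$ leaves with the vertices of the hyperedge. Each vertex of the hypergraph is one more task, also of level $J$, and it is a parent of every leaf matched with it.

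The following operations are \emph{forbidden}:
\begin{itemize}
\item processing a task of level $t$ on a server above $t$;
\item processing a leaf with pair $\{s,J\}$ on server $s$;
\item transmitting an output of level $t$ from a server below $t$.
\end{itemize}
Let $K$ be the number of tasks. Forbidden processing costs $K$, processing a vertex on server $J$ costs $1$, and all other processing is free. With $\Gamma=K^2/\delta$, give outputs of level $t$ the size $\Gamma^t$, and put $\beta_j=\delta\Gamma^{-j}/K$. A forbidden transmission then costs at least $K$, while server $t$ sends an output of level $t$ at cost $\delta/K$. These data are moderate.

Consider a plan with no forbidden operation. Call a tree task \emph{active} if it is processed on a server of its pair. Every root is active. Suppose that a task of level $t<J$ is processed on a server $s$ of its pair. Its parent with pair $\{s,t+1\}$ is either processed on $s$, or transmitted by a server that processed it, which can only be $t+1$. Either way that parent is active. So every tree has an active leaf. This leaf is processed on $J$, and its vertex must then be processed on $J$ too. The vertices processed on $J$ thus form a cover. It follows that every plan costs at least the size of a smallest cover.

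Conversely, take a cover of size at most $q$. Process all vertices on servers $1,\dots,J-1$, and process the vertices of the cover also on $J$. In each tree, take the path $v_2,\dots,v_J$ from the root to a leaf whose vertex is in the cover. Write the pair of $v_{t+1}$ as $\{s_t,t+1\}$, put $s_J=J$, and process $v_t$ on $s_t$. Since $s_{t+1}\in\{s_t,t+1\}$, the output of $v_{t+1}$ is already on $s_t$ or can be sent there by server $t+1$. Process the other parent of $v_t$, and all its ancestors in the tree, on $s_t$. None of their pairs contains $s_t$, so this is allowed, and the vertices they need are available on $s_t$.

This plan costs at most $q$ on processor $J$ and at most $\delta$ on every other resource. Lemma~\ref{le:transfer} applies with the ratio $(d-1-\delta)/(1+2J\delta)$, which tends to $d-1$.
\end{proof}

\section{Conclusion}
For chains, the whole capacity region of a dispersed computing network can be reached efficiently. For arbitrary DAGs, we found an efficient guarantee that depends only on the number of server classes. Under the stated complexity assumptions, and without recomputation or relaying, it is optimal for broadcast networks and for unicast networks with $J\ge22$. Recomputation and relaying do not change its exponential rate.

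The exact unicast constant for $3\le J\le21$ remains open, as do the exact constants in Theorem~\ref{th:rec}. Our policy is centralized, and we have not optimized its backlog bound. It would also be interesting to know whether coding across jobs, suggested in \cite{YPA}, changes the base $2$.

\appendices
\section{The Factor $2^{J-3}$ in Proposition~\ref{pr:round}}\label{ap:sharp}
Consider a unicast network with $J\ge22$, and put $m=J-3$.

\textbf{Case 1:} $\beta_m\le\beta_2/4$. We keep the folding rule, whose factor for processing is already $2^{J-3}$. By \eqref{eq:layer} and \eqref{eq:uni}, it suffices to show that, for $i\ne b$,
\begin{equation}\label{eq:goal}
\sum_{T\ge i}(\beta_T-\beta_{T+1})\,u_T(i,b)\le2^{J-3}\beta_i .
\end{equation}
First let $\{i,b\}\ne\{1,2\}$. We have $u_1\le J-1$. If $2\le T<b$, then $u_T\le(J-T)2^{T-2}$. If $i,b\le T$, then $n_T(i,b)=2^{T-3}$, so $u_T=(J-T+1)2^{T-3}$. All three bounds are at most $2^{J-3}$, which gives \eqref{eq:goal}.

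Now let $\{i,b\}=\{1,2\}$. The bounds after \eqref{eq:uni} give $u_T\le\frac5{16}2^{J-2}$ for $T<m$, and $u_T\le2^{J-2}$ for all $T$. Since $\beta_m\le\beta_i/4$, the left side of \eqref{eq:goal} is at most
\[
2^{J-2}\Big(\frac5{16}\beta_i+\frac{11}{16}\beta_m\Big)\le\frac{31}{64}\,2^{J-2}\beta_i\le2^{J-3}\beta_i .
\]

\textbf{Case 2:} $\beta_m>\beta_2/4$. Servers $2,\dots,m$ have comparable prices, so we fold only for the last three servers. For $j\le m$, redefine
\[
d_j(x)=\max\Big\{\frac\theta m-x_j,\ \max_{h<j}\Big(s_m(x)+x_h-\frac\theta m\Big)\Big\},
\]
where the inner maximum is absent for $j=1$. For $t>m$, keep the recursion in \eqref{eq:fold}.

Each $d_t$ is formed by maxima and minima from terms $\vartheta-x(A)$, where $\vartheta\in\{\theta/m,1-\theta/m\}$ and $A\subseteq[\max\{m,t\}]$. The only term of $d_1$ has $A=\{1\}$. The first $m$ functions use at most $2m$ terms in all, and each fold at most doubles the total. So there are at most $16m$ terms, and each $\vartheta$ has density at most $m$. Any two of the $d_t$ have a nonnegative sum, and $d_J=-\min_{j<J}d_j$. Thus exactly one $d_t$ is negative almost surely, and we place the task on that server.

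For $t\le m$, clearly $\Pr[d_t(x)<0]\le mx_t$. Next, $\sum_{j\le m}(\theta/m-x_j)\le s_m(x)$, so there is a first $j\le m$ with $\theta/m-x_j\le s_m(x)$. This $j$ has $d_j(x)\le s_m(x)$. Hence \eqref{eq:cons} holds for $t=m+1$, and its earlier proof applies to $t>m+1$. For $t>m$, the event $d_t(x)<0$ therefore puts some term in $[-x_t,0)$, which has probability at most $16m^2x_t$.

If $\sigma(k)=t$ and a child $v$ is placed elsewhere, some term of $d_t$ has $x^v(A)<\vartheta<x^k(A)$. For a given term, this happens for some child with probability at most $m\,z_k\{i\in A,\ B\ne\emptyset\}$, by \eqref{eq:out}. Every $i\in A$ satisfies $\beta_t\le4\beta_i$: for $2\le t\le m$ this follows from $\beta_2<4\beta_m$, and otherwise from $i\le t$. There are fewer than $J$ receivers. So the expected transmission cost is at most $16m\cdot m\cdot4\cdot J$ times that of the LP.

The overall factor is at most $64J(J-3)^2$, which is at most $2^{J-3}$ for $J\ge22$. The choice of $\theta$ is made deterministic as before.\qed

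\section{Proof of Lemma~\ref{le:ug}}\label{ap:ug}
For a function $f$ on a Boolean cube, the \emph{influence} of a bit is the probability that flipping it changes $f$ at a uniform point. Let $I(f)$ be the sum of the influences. We use the Kahn--Kalai--Linial theorem \cite{KKL} in the following form \cite[Sec.~9.6]{OD}. There is an absolute constant $C_0$ such that every nonconstant $\{0,1\}$-valued $f$ has a bit of influence at least $\exp(-C_0I(f)/\mathrm{Var}f)$.

Let $V$ be the task set of the fixed DAG, and let $\Omega=\{0,1\}^h$, $\varphi$ and $\pi$ be its local solution. Put $\zeta=\delta/|V|$. Call a $[J]$-valued function \emph{spread} if none of its values has probability at least $1-\zeta$. Choose rational constants in the following order.
\begin{itemize}
\item Take $\kappa>0$ with $|V|\kappa h\,\beta_{\max}/\beta_{\min}\le\delta/2$, and put $I_0=4\rho/(\kappa\zeta)$.
\item Take $\xi>0$ such that every spread $f$ with $I(f)\le I_0$ has a bit of influence at least $\xi$. To see that $\xi$ exists, apply the theorem above to the indicator of the most likely value, whose mean lies in $[1/J,1-\zeta]$.
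\item Put $\Gamma=16\rho/(\xi\zeta)$.
\item Take $0<\gamma<(\zeta/4)(\xi/(2I_0))^2$ with $|V|\Gamma\gamma\,\beta_{\max}/\beta_{\min}\le\delta/2$.
\end{itemize}

\emph{Construction.} Take a Unique Games instance for $\gamma$ with no isolated vertices. Let $(w,w')$ be a uniform edge with a uniform orientation, let $\psi$ be its permutation in that orientation, and let $\nu$ be the common law of $w$ and $w'$. For $\omega\in\Omega^R$, define $\omega^\psi$ by $\omega^\psi_{\psi(i)}=\omega_i$.

Create a \emph{main task} $(k,w,\omega)$ for each $k\in V$, each vertex $w$ and each $\omega\in\Omega^R$. Its processing costs and output size are those of $k$ multiplied by $\nu(w)|\Omega|^{-R}$. Its children are the tasks $(v,w,\pi_{kv}\omega)$ with $v\in\ch(k)$, where $\pi_{kv}$ acts on each coordinate. The prices $\beta$ are unchanged.

A \emph{test of weight $u$} between two main tasks is a new task that has these two as its children, no processing cost, and output size $u/\beta_{\min}$. If the children are on different servers, the test costs at least $u$. If it is placed with one child, it costs at most $u\beta_{\max}/\beta_{\min}$, and nothing when the children are together. For every $k$ and $\omega$, add the following tests.
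\begin{itemize}
\item For each $w$ and each $\omega'$ that differs from $\omega$ in one of its $hR$ bits, test $(k,w,\omega)$ against $(k,w,\omega')$ with weight $\kappa\nu(w)|\Omega|^{-R}$.
\item For each oriented edge, test $(k,w,\omega)$ against $(k,w',\omega^\psi)$ with weight $\Gamma|\Omega|^{-R}$ times the probability of that oriented edge.
\end{itemize}
Since $|\Omega|^R$ is a constant, the new DAG has polynomial size and moderate data.

\emph{Completeness.} Let $\mathcal L$ satisfy a $1-\gamma$ fraction of the edges. Place $(k,w,\omega)$ on $\varphi_k(\omega_{\mathcal L(w)})$, and place each test with one of its children. The main tasks cost exactly $L_r$ on resource $r$. The tests cost at most $|V|(\kappa h+\Gamma\gamma)\beta_{\max}/\beta_{\min}\le\delta$ in total.

\emph{Soundness.} Suppose that no labeling satisfies more than a $\gamma$ fraction of the edges. Let $\sigma$ be a placement. We may assume that it costs at most $\rho$. Put $f_{k,w}(\omega)=\sigma(k,w,\omega)$. For each $k$, the tests give
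\[
\E_w\,I(f_{k,w})\le\rho/\kappa,\qquad
\E_{(w,w')}\Pr_\omega\big[f_{k,w}(\omega)\ne f_{k,w'}(\omega^\psi)\big]\le\rho/\Gamma .
\]

Suppose that, for some $k$, the function $f_{k,w}$ is spread with probability more than $\zeta$. By Markov's inequality, a random edge has all of the following properties with probability at least $\zeta/4$:
\begin{itemize}
\item $f_{k,w}$ is spread;
\item $I(f_{k,w})\le I_0$ and $I(f_{k,w'})\le I_0$;
\item $\Pr_\omega[f_{k,w}(\omega)\ne f_{k,w'}(\omega^\psi)]\le\xi/4$.
\end{itemize}
On such an edge, some bit in a coordinate $i$ has influence at least $\xi$ on $f_{k,w}$. The corresponding bit in coordinate $\psi(i)$ then has influence at least $\xi/2$ on $f_{k,w'}$. Label each vertex independently with a uniform coordinate that contains a bit of influence at least $\xi/2$ on its function, or arbitrarily if there is none. Each end of such an edge has at most $2I_0/\xi$ candidates. The expected fraction of satisfied edges is at least $(\zeta/4)(\xi/(2I_0))^2>\gamma$, a contradiction.

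Hence, with $\nu$-probability at least $1-\delta$, none of the functions $f_{k,w}$, $k\in V$, is spread. For such a vertex $w$, let $\sigma_w(k)$ be a value that $f_{k,w}$ takes with probability at least $1-\zeta$. Then $\sigma_w$ is a placement of the fixed DAG, so it costs at least $\rho$. Each $\pi_{kv}$ preserves the uniform measure. So for each $k$, with probability at least $1-\delta$ over $\omega$, the task $(k,w,\omega)$ and all its children are placed as in $\sigma_w$. The main tasks therefore cost at least $(1-\delta)^2\rho$.\qed

\end{document}
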